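# Dynamic Pricing with Many Sales Milestones: A Demand-Free Sales-Rate Rule with Constant Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices a fixed inventory over a horizon $T$ and is penalized for missing cumulative sales targets. Under deterministic demand, Besbes and Maglaras (2012) showed that the optimal sales rate depends on the targets alone: one tracks the most stringent of them. We show that under Poisson demand this independence survives up to a constant loss, but tracking does not. We assume that the revenue rate is strongly concave with a Lipschitz second derivative, that the required sales rates lie below the monopoly rate by a known margin, and that penalties are at least the highest price and bounded per unit of time. From the targets and the margin alone we construct a sales-rate rule whose regret against the optimal policy is bounded independently of the horizon, the inventory, and the number and placement of the milestones. On some schedules, tracking loses $\Omega(T^{2/3})$ and the deterministic relaxation is off by $\Omega(T^{1/3})$. If the demand curve is unknown but the highest price is known, the rule can be implemented with regret $O(\log N)$ for $N\ge2$ candidate curves, and $O(T^{1/(2k+1)})$ for curves with $k\ge3$ bounded derivatives. The last rate is optimal up to a logarithmic factor in the worst case over schedules. Revenue milestones are not treated.

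*Key words:* revenue management; dynamic pricing; milestones; constant regret; feedback; demand learning

## 1. Introduction

Sellers often work to a schedule. A developer's lender may require a given number of units to be sold by each of several dates, and a sales organization may review progress against a quota every week. Besbes and Maglaras (2012) asked whether it is sensible to set prices by tracking such milestones, and how much one must know about demand to do so. In a deterministic model their answer is exact. The optimal sales rate is the largest rate that any future milestone requires, and the demand curve is needed only to turn this rate into a price. For random and unknown demand they showed that a tracking policy has regret $O(\sqrt T\log^2T)$ when the number of milestones is fixed.

This leaves open what the right target rate is when demand is random. The seller should then keep a buffer above the schedule, and the best buffer balances its cost against the cost of the price changes needed to protect it. Both costs depend on the demand curve. With frequent milestones they grow polynomially in $T$, so one might expect near-optimal sales rates to depend on the curve as well. We show that they need not.

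### 1.1. Main Results and Contributions

All results concern sales milestones under Assumptions 1–3 of §2.

**A demand-free rule with constant regret.** We give each unit a due date and use the sales rates of a Poisson process conditioned to be compatible with these dates. The rates are computed without the demand curve. Selling at them earns the optimal expected profit up to a constant that is uniform over all schedules (Theorem 2). There may be order $T$ milestones, and no nondegeneracy condition is imposed.

**The value of demand information.** A seller who does not know the demand curve posts the price at which posterior mean demand equals the target rate. Her regret is bounded by a constant times the number of bits needed to describe the curve to statistical precision (Theorem 3). For curves with $k\ge 3$ bounded derivatives this is $O(T^{1/(2k+1)})$, and Theorem 4 gives a lower bound that matches up to a logarithmic factor.

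**The limits of tracking.** On a parabolic schedule, tracking the most stringent milestone loses $\Omega(T^{2/3})$ even when demand is known. On the same schedule the deterministic relaxation exceeds the optimal value by $\Omega(T^{1/3})$, so no comparison with that relaxation could prove Theorem 2 (Proposition 2).

Our model is narrower than that of Besbes and Maglaras in three ways. We omit revenue milestones, we assume a smoother revenue function, and we let prices change continuously.

### 1.2. Literature Review

The underlying model is that of Gallego and van Ryzin (1994). With a single terminal date and known demand, Jasin (2014) proved that re-solving the deterministic problem has logarithmic regret; see Ao et al. (2026) and Ekbatani (2026) for recent work on related rules. The result closest to ours is by Wang and Wang (2022). In discrete time, with one terminal date and the same kind of smoothness as here, they show that re-solving has constant regret against the optimal policy, apart from a boundary case. Tracking is the re-solving policy for the milestone problem, so Proposition 2 shows that their conclusion fails for many dates.

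Arlotto and Gurvich (2019) and Vera et al. (2021) obtain constant regret with finitely many types or prices. Anari et al. (2019) allow many dated production constraints and approximate the optimal online policy using the value distributions. We know of no earlier additive guarantee that is uniform in the number of milestones and uses demand-free rates.

With unknown demand, the minimax regret in the single-date problem is of order $\sqrt T$ up to logarithms (Besbes and Zeevi 2009, Wang et al. 2014). That rate reflects the search for the monopoly price, which scarce inventory makes unnecessary.

Several ingredients are borrowed. Our rate equation is the optimality equation for exponential demand, solved for a single date by Gallego and van Ryzin. Its link with conditioning is a Doob transform, as in linearly solvable control (Todorov 2009). Recursions for marginal values go back to Derman et al. (1972), and the martingale property of re-solved rates is central to Jasin's analysis. Lemma 2 uses a ballot-type volume formula (Takács 1967), and Theorem 3 uses the mixture bound of universal coding (Yang and Barron 1999). The $T^{1/3}$ scale is familiar from Brownian motion above a parabola (Ferrari and Spohn 2005). The main new tool is the potential function of Lemma 3.

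## 2. Model

A seller has $C$ units to sell over $[0,T]$. At a price $p\in[0,\bar p]$, sales occur with Poisson intensity $D(p)$. The curve $D$ is continuous and strictly decreasing, with $D(0)=\Lambda$ and $D(\bar p)=0$. The revenue rate is $r(\lambda)=\lambda D^{-1}(\lambda)$, and $\lambda^*$ is its maximizer.

A policy $\pi$ is a predictable, possibly randomized, price process $p_t$. Its sales rate is $\lambda_t=D(p_t)$ while stock remains, and zero afterward. We write $S(t)$ for cumulative sales and $n(t)=C-S(t)$ for the inventory.

### 2.1. Financial Constraints

A schedule consists of dates $0<\tau_1<\dots<\tau_m\le T$ and integer targets $0\le\xi_i\le C$. Each unit of shortfall at $\tau_i$ costs $\beta_i$.

### 2.2. Objective

The value of a policy is
$$J^\pi=\mathbb E\Big[\int_0^T r(\lambda_t)\,dt-\sum_{i=1}^m\beta_i\big(\xi_i-S(\tau_i)\big)^+\Big].\tag{1}$$
Let $J^*$ be the supremum over all policies when $D$ is known. The regret of $\pi$ is $J^*-J^\pi$.

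**Assumption 1.** *On $[0,\Lambda]$, $0<\kappa\le-r''\le\bar\kappa$ and $r''$ is $L$-Lipschitz.*

**Assumption 2.** *The seller knows $\rho,\sigma>0$ such that $C/T\le\rho$, $\xi_i/\tau_i\le\rho$ for all $i$, and $\rho+\sigma\le\lambda^*$.*

**Assumption 3.** *Each $\beta_i\ge\bar p$, and the $\beta_i$ sum to at most $\bar\beta$ over the dates in any closed interval of length one.*

Assumption 2 is the scarcity condition of Besbes and Maglaras with a known margin. We set
$$\mu=\rho+\sigma/2,\qquad\bar\lambda=\rho+\sigma.$$
Since $r'(0)=\bar p$ and $D^{-1}(\lambda)=\int_0^1r'(s\lambda)\,ds$, Assumption 1 gives
$$2/\bar\kappa\le-D'\le2/\kappa,\qquad\Lambda\le2\bar p/\kappa.\tag{2}$$

Unless stated otherwise, $c$ and $M$ denote positive constants that depend only on $(\bar p,\kappa,\bar\kappa,L,\sigma,\bar\beta)$ and may change from line to line. They never depend on $T$, $C$ or the schedule.

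## 3. Analysis of a Related Problem with Liquidation

Call *unit $n$* the unit that is sold when the inventory is $n$. Fix due dates $T\ge d_1\ge\dots\ge d_C>0$ and a rate $q\in(0,\lambda^*]$. In the *liquidation problem* $(d,q)$ there are no penalties. Instead, a unit that is unsold at its due date leaves the inventory and earns $r'(q)\ge0$.

### 3.1. The Optimal Policy and a Demand-Free Counterpart

Let $u=-r'$ and $\Psi(z)=r(z)-zr'(z)=\int_0^z s\,u'(s)\,ds$. We define two families of sales rates, continuous in $t$. Set $x_t(0)=y_t(0)=0$. For $n\ge1$, set $x_t(n)=y_t(n)=q$ when $t\ge d_n$, and for $t<d_n$ let
$$\partial_t\,u(y_t(n))=\Psi(y_t(n))-\Psi(y_t(n-1)),\tag{3}$$
$$\partial_t\,x_t(n)=x_t(n)\,\big[x_t(n)-x_t(n-1)\big].\tag{4}$$
Equation (4) does not involve the demand curve. Put
$$V_t(n)=\sum_{j=1}^n r'(y_t(j)),\qquad B(\lambda,y)=r(y)+r'(y)(\lambda-y)-r(\lambda).$$
By Assumption 1, $\frac\kappa2(\lambda-y)^2\le B(\lambda,y)\le\frac{\bar\kappa}2(\lambda-y)^2$.

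**Lemma 1 (Structure).** *Let Assumption 1 hold.*

*(i) The rates $x_t(n)$ and $y_t(n)$ lie in $[0,q]$ and are nondecreasing in $t$ and in $n$. Moreover $x_t(n)>0$ for $n\ge1$.*

*(ii) Every policy earns $V_0(C)-\mathbb E\int_0^TB(\lambda_t,y_t(n(t)))\,dt$ in the liquidation problem, where $n(t)$ is the inventory net of liquidations. In particular, $y$ is optimal and $V$ is the value function.*

*(iii) Under the rates $x$, sales form a Poisson process of rate $q$ conditioned never to find the inventory empty. The number $Y$ of liquidated units satisfies*
$$\mathbb P(Y\ge j)\le\big(x_0(C)/q\big)^j.\tag{5}$$

Given that nothing is liquidated, the sale dates under $x$ are therefore uniformly distributed over all ordered $C$-tuples that meet the due dates. The next lemma shows that little is liquidated when the due dates leave some room.

**Lemma 2 (Headroom).** *Let $0<a<q$. If $d_{n-j}\ge t+(j+1)/a$ for $j=0,\dots,n-1$, then $x_t(n)\le q\,[1-(1-a/q)^2]$.*

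**Theorem 1 (Constant Regret with Liquidation).** *Let Assumption 1 hold. For all $T$, $C$, due dates $d$ and $q\le\lambda^*$, the rates $x$ earn at least $V_0(C)-M$. Here $M$ depends only on $(\bar p,\kappa,\bar\kappa,L)$.*

With $q=\lambda^*$, this covers an inventory of perishable units with arbitrary expiration dates, at every inventory level.

The proof rests on two facts. First, (4) makes the current rate $x_t(n(t))$ a martingale between liquidations, and a liquidation can only lower it. Because the rate is bounded, the squared jumps $\gamma^2=[x_t(n)-x_t(n-1)]^2$ have a bounded expected integral, however many dates there are. Second, a potential function shows that the expected integral of $(x-y)^2$ is at most a constant times that of $\gamma^2$.

### 3.2. An Upper Bound on the Value of the Original Problem

A schedule of milestones induces the due dates
$$d_n=\min\big(\{\tau_i:\xi_i\ge C-n+1\}\cup\{T\}\big).\tag{6}$$
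We also use *spread* due dates, which are at least $1/\mu$ apart:
$$d'_1=d_1,\qquad d'_n=\min\{d_n,\;d'_{n-1}-1/\mu\}.\tag{7}$$
Assumption 2 gives $d_n\ge d'_n\ge(C-n+1)/\rho>0$. Let $\mathcal V$ and $\mathcal V'$ be the optimal values of the liquidation problems $(d,\mu)$ and $(d',\bar\lambda)$.

**Proposition 1.** *Under Assumptions 1–3, $J^*\le\mathcal V\le\mathcal V'+M$.*

## 4. The Feedback Pricing Policy

We return to problem (1), in which nothing can be liquidated.

**Feedback Pricing Policy $\pi^0$**

1. Compute the spread due dates $d'$ from (6) and (7).
2. Solve (4) with due dates $d'$ and $q=\bar\lambda$.
3. At time $t$, post the price that induces the sales rate $x_t(n(t))$.

Steps 1 and 2 use only the schedule, $\rho$ and $\sigma$. In this section and the next, $x$ denotes the rates of Step 2. A seller with $n(t)\ge1$ is *on time* if $t<d'_{n(t)}$ and *late* otherwise. A late seller following $\pi^0$ sells at rate $\bar\lambda$.

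**Theorem 2 (Constant Regret for Every Schedule).** *Under Assumptions 1–3,*
$$J^*-J^{\pi^0}\le M.$$
*More generally, let $\pi$ be any policy with $\lambda_t\ge\bar\lambda$ whenever the seller is late. Then*
$$J^*-J^\pi\le M(1+\Delta),\qquad\Delta=\mathbb E\int_{\mathrm{on\ time}}\frac{\big(\lambda_t-x_t(n(t))\big)^2}{\lambda_t}\,dt.\tag{8}$$

Thus the demand curve is needed only in Step 3, and errors in that step cost at most a multiple of their weighted squares.

## 5. The Limited Demand Model Information Setting

Suppose now that the seller knows $\bar p$ but not $D$. She chooses finitely many candidate curves $D_\theta$, with positive weights $w_\theta$ that sum to one. Each candidate satisfies Assumption 1, with $D_\theta(\bar p)=0$ and $D_\theta(0)\ge\bar\lambda$. The true curve need not be a candidate.

**Feedback Pricing Policy $\pi^w$**

1. When late, post the price zero.
2. When on time, post the price $p_t$ at which posterior mean demand equals the target rate:
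$$\frac{\sum_\theta w_\theta Z_\theta(t-)D_\theta(p_t)}{\sum_\theta w_\theta Z_\theta(t-)}=x_t(n(t-)).\tag{9}$$

Here $Z_\theta$ is the likelihood of the on-time observations relative to the target rate. Writing $x$ for $x_s(n(s-))$ and integrating over the on-time part of $[0,t]$,
$$Z_\theta(t)=\exp\Big\{\int\log\frac{D_\theta(p_s)}{x}\,dS(s)-\int\big(D_\theta(p_s)-x\big)\,ds\Big\}.\tag{10}$$
By (2), equation (9) has a unique solution, which is Lipschitz in the posterior and in the target. The policy is therefore well defined.

Let $\|f\|^2=\sup_{p<\bar p}f(p)^2/(\bar p-p)$.

**Theorem 3.** *Under Assumptions 1–3,*
$$J^*-J^{\pi^w}\le M\Big(1+\min_\theta\big\{\log(1/w_\theta)+T\|D-D_\theta\|^2\big\}\Big).$$

**Corollary 1.** *Let $T\ge2$. Suppose $D$ belongs to a known class of curves that share $\bar p$ and satisfy Assumptions 1–3 with common constants. For a suitable choice of candidates, the regret on every schedule is*

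*(i) $O(1+\log N)$ if the class has $N$ members;*

*(ii) $O(s\log T)$ if the class is parametrized by a subset of $[0,1]^s$ and is uniformly Lipschitz in the parameter for $\|\cdot\|$;*

*(iii) $O(T^{1/(2k+1)})$ if its members have their first $k\ge3$ derivatives uniformly bounded.*

**Theorem 4 (Lower Bound).** *For each integer $k\ge3$ there are a constant $c>0$, a class as in Corollary 1(iii), and an unbounded set of horizons $T$ with the following property. For each such $T$ there is a schedule on which every policy that knows only the class has regret at least $c\,(T/\log T)^{1/(2k+1)}$ for some member of the class.*

The schedules in Theorem 4 have a growing number of milestones. We do not claim that the rate is optimal when their number is fixed.

## 6. An Illustration: Tracking on a Parabolic Schedule

Let $g(t)=\rho\,(t-t^2/(4T))$, and take $T$ such that $C=g(T)$ is an integer. For $j=1,\dots,C$, set
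$$\xi_j=j,\qquad\tau_j=g^{-1}(j),\qquad\beta_j=2\bar p.$$
Consecutive dates are between $1/\rho$ and $2/\rho$ apart, so Assumption 3 holds. The tracking rule of Besbes and Maglaras (2012, Equation 13) is
$$\lambda_t=\max_{j:\,\tau_j>t}\frac{j-S(t)}{\tau_j-t}.\tag{11}$$
Let $J^{\det}$ be the value of their deterministic problem, in which sales equal their mean and all targets must be met.

**Proposition 2.** *Fix a demand curve satisfying Assumption 1, and $\rho,\sigma>0$ with $\rho+\sigma\le\lambda^*$. There is $c>0$ such that, on this schedule and for all large $T$:*

*(i) every policy that uses (11) whenever $S(t)\ge g(t)$ has regret at least $cT^{2/3}$;*

*(ii) $J^{\det}-J^*\ge cT^{1/3}$.*

Tracking fails because it never builds a buffer. Whenever the seller is ahead, (11) steers her back toward the schedule, where noise makes her miss targets. By Theorem 2, the regret of $\pi^0$ on this schedule is bounded.

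## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** (i) We use induction on $n$. Suppose $y(n-1)$ is nondecreasing in $t$ with values in $[0,q]$, and run (3) backward from $d_n$. The function $y(n-1)$ starts no higher than $y(n)$. It is a subsolution, because it is nonincreasing in reversed time while the right side of (3) vanishes at $y(n)=y(n-1)$. Hence $y(n)\ge y(n-1)$. Then (3) makes $y(n)$ nondecreasing in $t$, so $y(n)\le q$. The same argument applies to $x$, and $x(n)>0$ because $\partial_t\log x(n)\le q$.

(ii) Summing (3) gives $\partial_tV_t(n)=-\Psi(y_t(n))$ for $t<d_n$. A sale lowers $V$ by $r'(y_t(n))$. A liquidation lowers it by $r'(q)$, which is what the liquidation earns. The identity follows from Dynkin's formula and $B(\lambda,y)=\Psi(y)+\lambda r'(y)-r(\lambda)$.

(iii) Let $\Pi$ be a Poisson process of rate $q$. Starting from $n$ units at time $t$, the probability that $\Pi$ never finds the inventory empty is
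$$N_t(n)=\mathbb P\big(\Pi(t,T]\le n,\ \ \Pi(t\vee d_j,T]\le j-1\text{ for }1\le j\le n\big).$$
Set $N_t(-1)=0$. For $t\ge d_n$ we have $N_t(n)=N_t(n-1)$. For $t<d_n$, and also for $n=0$,
$$\partial_tN_t(n)=q\,[N_t(n)-N_t(n-1)].$$
Hence $qN_t(n-1)/N_t(n)$ solves (4) and equals $x_t(n)$. By Doob's transform, this ratio is the intensity of the conditioned process.

On the conditioning event $Y=C-\Pi(0,T]$. For $j\le C$ this gives
$$\mathbb P(Y\ge j)=\frac{N_0(C-j)}{N_0(C)}=\prod_{i=0}^{j-1}\frac{x_0(C-i)}q,$$
and (5) follows from (i). □

**Proof of Lemma 2.** Moving due dates earlier raises $x$, by comparison in (4) and induction on $n$. So we may take $t=0$ and $d_{n-j}=(j+1)/a$.

The event defining $N_0(n)$ occurs with exactly $n-j$ points when these satisfy $t_1<\dots<t_{n-j}$ and $t_l\le(j+l)/a$. The set $\{0<t_1<\dots<t_i:\ t_l\le z+l\}$ has volume
$$v_i(z)=(z+1)(z+i+1)^{i-1}/i!,$$
because both sides satisfy $v_0=1$, $v_i'(z)=v_{i-1}(z+1)$ and $v_i(-1)=0$. The event with $n-j$ points therefore has probability $P_j=e^{-qT}(q/a)^{n-j}v_{n-j}(j)$, and
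$$\frac{P_j}{P_0}=(j+1)\Big(\frac aq\Big)^j\frac{n!}{(n-j)!\,(n+1)^j}\le(j+1)\Big(\frac aq\Big)^j.$$
Thus $1-x_0(n)/q=P_0/\sum_jP_j\ge(1-a/q)^2$. □

For a function $\phi_t(n)$ and $t<d_n$, let
$$\mathcal A\phi=\partial_t\phi_t(n)+x_t(n)\,[\phi_t(n-1)-\phi_t(n)]$$
be its drift under the rates $x$. Let $h(z)=z\log(eq/z)$. This function increases on $[0,q]$ from $h(0)=0$ to $h(q)=q$.

**Lemma 3 (Potential).** *Let Assumption 1 hold. There are constants $c,M_0>0$, depending only on $(\bar p,\kappa,\bar\kappa,L)$, and a function $W_t(n)$, Lipschitz in $t$, such that*

*(a) $0\le W_t(n)\le M_0h(x_t(n))$;*

*(b) $W_t(n)=M_0q$ for $n\ge1$ and $t\ge d_n$;*

*(c) $\mathcal AW\le-c\,(x_t(n)-y_t(n))^2$ for $n\ge1$ and almost every $t<d_n$.*

**Proof.** Let $K=L/(2\kappa)$ and
$$f(z,y)=e^{-Kz}\big(u(y)-u(z)\big),\qquad g(z,y)=e^{Kz}\big(u(z)-u(y)\big).$$
Almost everywhere,
$$f_{zz}=K^2f+e^{-Kz}(2Ku'-u''),\qquad g_{zz}=K^2g+e^{Kz}(2Ku'+u'').$$
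Since $2Ku'\ge|u''|$, each function is convex in $z$ where it is nonnegative. Hence the positive parts $f^+$ and $g^+$ are convex in $z$. Define
$$F_t(n)=\sum_{j=0}^nf^+\big(x_t(n),y_t(j)\big),\qquad G_t(n)=\sum_{j=n}^Cg^+\big(x_t(n),y_t(j)\big).$$
Up to the exponential weights, $F$ and $G$ are the gains from being allowed to sell or to buy inventory at the price $r'(x_t(n))$. Both vanish when $n=0$ and when $t\ge d_n$.

Fix $n\ge1$ and $t<d_n$. Write $x=x_t(n)$, $\gamma=x-x_t(n-1)$ and $y_j=y_t(j)$, so that $\partial_tx=x\gamma$. A summand of $F$ or $G$ has zero derivative at almost every time at which it vanishes. We may therefore differentiate only the positive summands.

*Step 1. We show that $\mathcal AF\ge c\,((y_n-x)^+)^2-M\gamma^2$.*

If $y_n\le x$, then $F_t(n)=0$ and $\mathcal AF\ge0$. Otherwise let $k<n$ be the largest index with $y_k\le x$. Equation (3) telescopes to give
$$\partial_tF=x\gamma\sum_{j=k+1}^nf_z(x,y_j)+e^{-Kx}\int_{y_k}^{y_n}z\,u'(z)\,dz.$$
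For $k<j<n$, convexity gives $f^+(x-\gamma,y_j)-f(x,y_j)+\gamma f_z(x,y_j)\ge0$. Only the end terms remain:
$$\mathcal AF\ge x\gamma f_z(x,y_n)-xf(x,y_n)+e^{-Kx}\int_{y_k}^{y_n}zu'(z)\,dz+xf^+(x-\gamma,y_k).\tag{A1}$$
We claim that
$$e^{-Kx}\int_{y_k}^xzu'(z)\,dz+xf^+(x-\gamma,y_k)\ge e^{-Kx}\int_{x-\gamma}^xzu'(z)\,dz.$$
This is clear if $y_k\le x-\gamma$. Otherwise the second term on the left is at least $e^{-Kx}\int_{x-\gamma}^{y_k}zu'(z)\,dz$, because $z\le x$ on that range.

Substitute this bound and $f_z(x,y_n)=-e^{-Kx}u'(x)-Kf(x,y_n)$ into (A1):
$$e^{Kx}\mathcal AF\ge\int_x^{y_n}(z-x-Kx\gamma)\,u'(z)\,dz+\int_{x-\gamma}^x\big[zu'(z)-xu'(x)\big]\,dz.$$
The function $zu'(z)$ is Lipschitz, so the right side is at least
$$\tfrac\kappa2(y_n-x)^2-M\gamma(y_n-x)-M\gamma^2.$$
Young's inequality completes the step.

*Step 2. We show that $\mathcal AG\ge c\,((x-y_n)^+)^2-M\gamma^2$.*

If $y_n\ge x$, then $\mathcal AG\ge0$. Otherwise let $k\ge n$ be the largest index with $y_k<x$. Since $y_k<q$, equation (3) holds for all indices up to $k$, and
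$$\partial_tG=x\gamma\sum_{j=n}^kg_z(x,y_j)-e^{Kx}\int_{y_{n-1}}^{y_k}zu'(z)\,dz.$$
In $G_t(n-1)$, use $g^+(x-\gamma,y_j)\ge g(x,y_j)-\gamma g_z(x,y_j)$ for $n-1\le j<k$. Keep the term $j=k$ and drop the rest. The sums telescope, and $g_z(x,y)=Kg(x,y)+e^{Kx}u'(x)$, so
$$\mathcal AG\ge e^{Kx}\int_{y_{n-1}}^{y_k}(x-z-Kx\gamma)\,u'(z)\,dz+xg^+(x-\gamma,y_k).$$
The last term satisfies
$$xg^+(x-\gamma,y_k)\ge\kappa x\,(x-\gamma-y_k)^+\ge\kappa\int_{y_k}^x(x-z)\,dz-\tfrac\kappa2\gamma^2.$$
Therefore
$$\mathcal AG\ge\tfrac\kappa2(x-y_{n-1})^2-M\gamma(x-y_{n-1})-\tfrac\kappa2\gamma^2.$$
Young's inequality and $y_{n-1}\le y_n<x$ complete the step.

*Step 3. Conclusion.* Since $h''\le-1/x$ on $(0,x]$,
$$\mathcal A\,h(x_t(n))=x\,\big[h(x-\gamma)-h(x)+\gamma h'(x)\big]\le-\gamma^2/2.$$
Set $W=M_0h(x_t(n))-F-G$, with $M_0$ large enough to absorb the terms $M\gamma^2$. Then (b), (c) and the upper bound in (a) hold.

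Now run the rates $x$ in the liquidation problem from any state $(t,n)$. By (b), a liquidation occurs only when $W$ is at its maximum, so it cannot raise $W$. The process ends with no inventory, where $W=0$. Hence
$$W_t(n)\ge c\,\mathbb E\int_t^T\big(x_s(n(s))-y_s(n(s))\big)^2ds\ge0.\tag{A2}$$
This gives the lower bound in (a). □

**Proof of Theorem 1.** By Lemma 1(ii) and (A2), the loss is at most $\bar\kappa W_0(C)/(2c)\le\bar\kappa M_0\Lambda/(2c)$. □

**Proof of Proposition 1.** Fix any liquidation problem $(d,q)$, and let $b(t)=\#\{j:d_j>t\}$. Then $\partial_tV_t(n)=-\Psi(y_t(n\wedge b(t)))$ and $V_T(n)=r'(q)n$. Apply Dynkin's formula to $V_t(n(t))$ under a policy for the original problem, with "on time" and "late" referring to $d$:
$$\begin{aligned}\mathbb E\int_0^Tr(\lambda_t)\,dt={}&V_0(C)-r'(q)\,\mathbb E\,n(T)-\mathbb E\int_{\mathrm{on\ time}}B\big(\lambda_t,y_t(n(t))\big)\,dt\\&-\mathbb E\int_{\mathrm{late}}\big[\Psi(y_t(b(t)))+r'(q)\lambda_t-r(\lambda_t)\big]\,dt.\end{aligned}\tag{A3}$$

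Now take $d$ from (6) and $q=\mu$. Let $U$ be the number of units that are required by some milestone and are unsold at their due dates. Revenue earned while late is at most $\bar pU$, and penalties are at least $U\min_i\beta_i$. Therefore
$$J^\pi\le\mathcal V-\mathbb E\int_{\mathrm{on\ time}}B\,dt-\mathbb E\int_{\mathrm{late}}\Psi(y_t(b(t)))\,dt-\big(\min_i\beta_i-\bar p\big)\,\mathbb EU.\tag{A4}$$
In particular $J^*\le\mathcal V$.

For the second inequality, let $\Pi$ be the sales process under the rates $x$ of problem $(d,\mu)$. Lemma 2 with $a=\rho$, together with (5), gives $\mathbb EY\le M$. By Theorem 1, the expected sales revenue of this policy is then at least $\mathcal V-M$.

Use the same prices in problem $(d',\bar\lambda)$ until the stock runs out. The number of sales lost is at most the number of units liquidated there, which is at most
$$Y'=\max_n\big(C-n+1-\Pi(0,d'_n]\big)^+.$$
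Fix $j\ge1$, and stop at the first date $d'_n$ at which the expression in parentheses is at least $j$. By (7), $d_l=d'_n+(n-l)/\mu$ for some $l\le n$. The intensity of $\Pi$ is at most $\mu$, and a Poisson variable with integer mean has that mean as a median. So, with conditional probability at least $1/2$, we have $\Pi(d'_n,d_l]\le n-l$. In that case $\Pi(0,d_l]\le C-l+1-j$, which forces $Y\ge j$.

Thus $\mathbb P(Y'\ge j)\le2\,\mathbb P(Y\ge j)$, and so $\mathcal V'\ge\mathcal V-M-2\bar p\,\mathbb EY\ge\mathcal V-M$. □

## Appendix B. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We work with problem $(d',\bar\lambda)$ and assume $\Delta<\infty$. By Proposition 1 it suffices to show that $J^\pi\ge\mathcal V'-M(1+\Delta)$. A *spell* is a maximal interval during which the seller is late. The dates $d'$ are distinct, so each spell starts at some $d'_n$ with inventory exactly $n$.

*Step 1. A potential that tolerates errors.* Let $\bar w=M_0\bar\lambda$ and $\Phi=3\bar wW-W^2$. As a function of $W\in[0,\bar w]$, $\Phi$ has slope between $\bar w$ and $3\bar w$. Write $\nabla W=W_t(n-1)-W_t(n)$. While the seller is on time, the drift of $\Phi$ under the rate $\lambda$ is
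$$(3\bar w-2W)\big[\mathcal AW+(\lambda-x)\nabla W\big]-\lambda(\nabla W)^2\le-c\,(x-y)^2+M\,\frac{(\lambda-x)^2}\lambda.$$
During a spell, $\Phi$ stays at its maximum by Lemma 3(b). It can only drop when a sale ends the spell. Since $\Phi$ is bounded,
$$c\,\mathbb E\int_{\mathrm{on\ time}}(x-y)^2\,dt+\mathbb E\big[\text{sum of these drops}\big]\le M(1+\Delta).\tag{B1}$$

*Step 2. The number of spells.* Let $\varepsilon=(1-\mu/\bar\lambda)^2$ and $s=\varepsilon/(2\bar\lambda)<1/\mu$. Consider a spell that starts at $d'_n$ with $n\ge2$. With conditional probability at least $1-e^{-\bar\lambda s}\ge c$, a sale occurs within time $s$ and ends it.

Lemma 2 with $a=\mu$ gives $x_{d'_n}(n-1)\le(1-\varepsilon)\bar\lambda$, and (4) gives $\partial_tx\le\bar\lambda^2$. So just after this sale $x\le(1-\varepsilon/2)\bar\lambda$. By Lemma 3(a), $\Phi$ has then dropped by at least $c$. At most one spell starts with $n=1$. Hence (B1) bounds the expected number of spells by $M(1+\Delta)$.

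*Step 3. The cost of a spell.* Let $\zeta$ be the length of a spell. If $\zeta>t$, then at most $\mu t$ sales occurred in its first $t$ time units, because due dates are at least $1/\mu$ apart. The sales rate during a spell is at least $\bar\lambda$. So, given the history at the start of the spell,
$$\mathbb P(\zeta>t)\le\mathbb P\big(\mathrm{Poisson}(\bar\lambda t)\le\mu t\big)\le e^{-ct}.$$

At most $1+\mu\zeta$ units are overdue at any time in the spell. Every unit of shortfall at a milestone is overdue, and so is every unit left at $T$. The spell therefore incurs penalties of at most $\bar\beta(1+\zeta)(1+\mu\zeta)$. It contributes at most $M(1+\zeta)$ to the late integral and the terminal term of (A3). Its conditional expected cost is at most $M$.

*Step 4. Conclusion.* While the seller is on time,
$$B(\lambda,y)\le\bar\kappa\Lambda\,\frac{(\lambda-x)^2}{\lambda}+\bar\kappa(x-y)^2.$$
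Combining this with (A3), (B1) and Steps 2 and 3 gives $J^\pi\ge\mathcal V'-M(1+\Delta)$. For $\pi^0$ we have $\Delta=0$. □

This proof and Proposition 1 also give
$$J^*\ge\mathcal V-M.\tag{B2}$$

**Proof of Theorem 3.** While the seller is on time, (9) and (10) give
$$d\sum_\theta w_\theta Z_\theta=\sum_\theta w_\theta Z_\theta(t-)\Big(\frac{D_\theta(p_t)}x-1\Big)(dS-x\,dt)=0.$$
Hence $w_\theta Z_\theta(T)\le1$ on every path.

Let $\mathrm{kl}(a,b)=a\log(a/b)-a+b$. Taking the expectation of $\log Z_\theta(T)$ under the true curve gives
$$\mathbb E\int_{\mathrm{on\ time}}\mathrm{kl}(\lambda_t,x)\,dt\le\log\frac1{w_\theta}+\mathbb E\int_{\mathrm{on\ time}}\mathrm{kl}\big(\lambda_t,D_\theta(p_t)\big)\,dt.$$
By (2) and (9), each of $\lambda_t$, $x$ and $D_\theta(p_t)$ lies between $c(\bar p-p_t)$ and $M(\bar p-p_t)$. Also
$$\frac{(a-b)^2}{2\max(a,b)}\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}{2\min(a,b)}.$$
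Therefore $\Delta\le M\big[\log(1/w_\theta)+T\|D-D_\theta\|^2\big]$. The price zero sells at rate $\Lambda\ge\bar\lambda$, so Theorem 2 applies. □

**Proof of Corollary 1.** Use equal weights. In (i), take the class itself. In (ii), take a $T^{-1/2}$-net of the parameter set.

For (iii), let $\epsilon=T^{-k/(2k+1)}$. We use the entropy bound of Kolmogorov and Tikhomirov (1959). Functions with $k$ uniformly bounded derivatives on an interval of length $a\le\bar p$ can be covered to uniform precision $\delta<1$ by $\exp O(a\delta^{-1/k}+1+\log(1/\delta))$ balls.

For each $j\ge0$ with $2^{-j}\ge\epsilon^2$, apply this bound on $\{2^{-j-1}\le1-p/\bar p\le2^{-j}\}$ with $\delta=\epsilon2^{-j/2}$. Closer to $\bar p$, (2) already gives $|D-\tilde D|^2\le M\epsilon^2(\bar p-p)$ for any two members $D,\tilde D$. This splits the class into $\exp O(\epsilon^{-1/k})$ cells of $\|\cdot\|$-diameter $O(\epsilon)$. Take one member from each cell, and note that $\epsilon^{-1/k}=T\epsilon^2=T^{1/(2k+1)}$. □

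## Appendix C. Proofs of the Lower Bounds

In this appendix, constants may also depend on $\rho$ and $k$. Both constructions have $\tau_m=T$, $\xi_m=C$, and decreasing slopes
$$a_i=\frac{\xi_i-\xi_{i-1}}{\tau_i-\tau_{i-1}}\le\rho,\qquad\text{where }\tau_0=\xi_0=0.$$
Let $a(t)=a_i$ on $[\tau_{i-1},\tau_i)$. By Theorem 1 of Besbes and Maglaras (2012), these rates solve the deterministic problem, so $J^{\det}=\int_0^Tr(a(t))\,dt$.

Put $X_i=S(\tau_i)-\xi_i$ and $\alpha_i=r'(a_{i+1})-r'(a_i)\in[0,\bar p]$. Expand $r$ around $a(t)$, sum by parts, and use $X_m\le0$. For every policy this gives
$$J^{\det}-J^\pi\ge\frac\kappa2\,\mathbb E\int_0^T(\lambda_t-a(t))^2dt+\sum_{i<m}\mathbb E\big[\alpha_iX_i+\beta_i(-X_i)^+\big].\tag{C1}$$
Each bracket is nonnegative, and it is at least $\alpha_i|X_i|$ if $\beta_i\ge2\bar p$.

**Proof of Proposition 2.** (i) Let $X(t)=S(t)-g(t)$. For $X\ge0$ and $\tau>t$,
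$$\frac{g(\tau)-S}{\tau-t}=g'(t)-\frac{\rho(\tau-t)}{4T}-\frac X{\tau-t}\le g'(t)-\sqrt{\rho X/T}.$$
So $\lambda_t-g'(t)\le-\frac12\sqrt{\rho X/T}$ whenever $X\ge0$.

The drift of $(X^+)^2$ is therefore at most $\Lambda-(X^+)^{3/2}\sqrt{\rho/T}$, which gives $\mathbb E\int_0^T(X^+)^{3/2}dt\le MT^{3/2}$. Let $z=AT^{1/3}$. For a large constant $A$, the expected time with $X>z$ is at most $T/4$.

Let $\Theta$ be the expected time in $[0,T/2]$ with $X<0$, and define
$$\chi(X)=\frac{\big((z+1-X^+)^+\big)^2}{z+1}.$$
This function is bounded by $z+1$ and is $2$-Lipschitz. On $[0,\infty)$ it is convex and nonincreasing. Its drift is at least $-2\Lambda$ when $X<0$, and at least $\lambda_t\mathbf 1\{X\le z\}/(z+1)$ when $X\ge0$. For $t\le T/2$, $0\le X\le z$ and large $T$, we have $\lambda_t\ge(C-S)/(T-t)\ge\rho/4$. Integrating over $[0,T/2]$,
$$z+1\ge\frac{\rho\,(T/4-\Theta)}{4(z+1)}-2\Lambda\Theta.$$
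Hence $\Theta\ge cT^{2/3}$.

If $X(t)<0$ for some $t\in(\tau_{j-1},\tau_j]$, then with conditional probability at least $e^{-2\Lambda/\rho}$ there is no sale in $(t,\tau_j]$, and milestone $j$ is missed. Averaging over $t$ and summing over $j$ gives $\mathbb EU\ge c\Theta$. By (A4) and (B2), the regret is at least $\bar p\,\mathbb EU-M$.

(ii) Here $\alpha_j\ge c/T$. Let $I=\lfloor T^{2/3}\rfloor$. Couple $S$ by thinning with a Poisson process of intensity $a(t)$. The increment of that process over $(\tau_j,\tau_{j+I}]$ is Poisson with mean $I$, so it has mean absolute deviation at least $c\sqrt I$. Therefore
$$\mathbb E|X_j|+\mathbb E|X_{j+I}|+\mathbb E\int_{\tau_j}^{\tau_{j+I}}|\lambda_t-a(t)|\,dt\ge c\sqrt I.$$
Sum over $1\le j<C-I$. Either $\sum_{j<C}\mathbb E|X_j|\ge cT\sqrt I$, or $\mathbb E\int_0^T|\lambda_t-a(t)|\,dt\ge cT/\sqrt I$. In the second case $\mathbb E\int_0^T(\lambda_t-a(t))^2dt\ge cT/I$. Either way, (C1) is at least $cT^{1/3}$. □

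**Proof of Theorem 4.** We use Assouad's method.

*Construction.* Take $\bar p=1$, $D^\circ(p)=8(1-p)$, $\rho=2$, $\sigma=1$ and $\beta_i=1$. Let $m$ be large, and for a large constant $A$ set
$$\eta=m^{-k},\qquad\ell=m^{2k}\lceil A\log m\rceil,\qquad\tau_i=i\ell,\qquad a_i=2-i/m.$$
The resulting targets are integers, and $m$ is of order $(T/\log T)^{1/(2k+1)}$.

Let $\varphi:\mathbb R\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$, and equal to one on $[-\frac14,\frac14]$. For $\theta\in\{0,1\}^m$, put
$$D_\theta(p)=D^\circ(p)+\eta\sum_{i=1}^m\theta_i\,\varphi\big(m(D^\circ(p)-a_i)\big).$$
These curves have $k$ uniformly bounded derivatives, and they converge to $D^\circ$ in $C^2$ as $m\to\infty$. For large $m$ they satisfy Assumptions 1–3 with common constants. For each curve, let $V$ and $y$ refer to the liquidation problem $(d,\mu)$, where $\mu=5/2$. Let $b_i=C-\xi_i$.

*Step 1. The optimal rate barely depends on $\theta$.* Let $t\in[\tau_{i-1},\tau_{i-1}+\ell/2]$ and $s=\tau_i-t$. For an on-time inventory $n$, let $\nu=(n-b_i)/s$. We claim that
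$$|y_t(n)-\nu|\le M\sqrt{(\log\ell)/\ell}\quad\text{if }|\nu-a_i|\le1/(4m).\tag{C2}$$
We use backward induction on $i$. We first show that, for $|\nu-a_i|\le1/(2m)$,
$$-M\log\ell\le V_t(n)-V_{\tau_i}(b_i)-s\,r(\nu)\le0.\tag{C3}$$

For $i<m$, the induction hypothesis gives $y_{\tau_i}(b_i)\le a_i-1/(2m)\le\nu$. Also $\nu<\mu$. Hence $V_{\tau_i}(j)\le V_{\tau_i}(b_i)+r'(\nu)(j-b_i)$ for all $j$, and this also holds for $i=m$, where $b_m=0$. Together with $r(\lambda)\le r(\nu)+r'(\nu)(\lambda-\nu)$, this gives the upper bound in (C3).

For the lower bound, sell $n'=n-b_i$ units at the rates $x$ for the single due date $\tau_i$. By Lemma 2 with $a=2$ and (5), $\mathbb EY\le M$. By Lemma 1(iii), the law of these sales has a density with respect to a Poisson process $\Pi$ of rate $\nu$ that is proportional to $(\nu/\mu)^{n'-\Pi(t,\tau_i]}\mathbf 1\{\Pi(t,\tau_i]\le n'\}$. This density is at most $1/\mathbb P(\mathrm{Poisson}(n')=n')\le3\sqrt{n'}$. The relative entropy $\mathbb E\int\mathrm{kl}(x,\nu)$ is therefore at most $M\log\ell$, and so is $\mathbb E\int(x-\nu)^2$. Expanding $r$ around $\nu$ gives the lower bound.

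Now apply (C3) at $n$ and at $n\pm\lceil\sqrt{\ell\log\ell}\rceil$. If necessary, insert extra units due at $\tau_i$, which does not change $y_t(n)$. Since $V_t$ is concave in $n$, its increment $r'(y_t(n))$ lies between the two difference quotients. This proves (C2).

Choose $A$ so that the bound in (C2) is at most $\eta/4$ for all large $m$.

*Step 2. A good policy stays near the schedule.* We may assume that the policy has regret at most $m$ for every $\theta$. Iterating (C3) and using (B2) gives $J^\pi\ge J^{\det}-Mm\log\ell$. By (C1),
$$\mathbb E\int_0^T(\lambda_t-a(t))^2dt\le Mm\log\ell.$$
This has two consequences.

- The expected time with $|\lambda_t-a(t)|>1/(8m)$ is at most $Mm^3\log\ell=o(\eta^{-2})$.
- We have $\mathbb E\big(S(t)-\int_0^ta\big)^2\le MTm\log\ell$. So, at each $t$ in the first half of segment $i$, the ratio $\nu=(n(t)-b_i)/s$ satisfies $|\nu-a_i|\le1/(4m)$ except with probability $Mm^4(\log\ell)/\ell=o(1)$.

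*Step 3. Each segment costs a constant.* Fix $i$, and let $\theta^0,\theta^1$ differ only in coordinate $i$. Consider the window $[\tau_{i-1},\tau_{i-1}+c_1\eta^{-2}]$. The two curves differ only where $|D^\circ(p)-a_i|<1/(2m)$. By Step 2, such prices are used before the window for an expected time $o(\eta^{-2})$. The relative entropy between the two histories up to the end of the window is thus at most $Mc_1+o(1)$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/4$.

Let $E_t$ be the event that $|\nu-a_i|\le1/(4m)$ and $|D^\circ(p_t)-a_i|\le1/(4m)$. By Step 2, its probability averaged over the window is $1-o(1)$. On $E_t$ there are two cases.

- If the seller is on time, the two sales rates differ by $\eta$, while by (C2) the two optimal rates differ by at most $\eta/2$. The two integrands $B$ in (A4) then sum to at least $c\eta^2$.
- If she is late, each late integrand in (A4) equals $\Psi(y_t(b_{i-1}))$, which is at least $c$ by (C2) and Lemma 1(i).

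Integrating against the minimum of the two laws shows that the window costs at least $c$ in total under $\theta^0$ and $\theta^1$. Average over $\theta$ and sum over $i$. By (A4) and (B2), the average regret is at least $cm-M$. □

## References

Anari, N., R. Niazadeh, A. Saberi, A. Shameli. 2019. Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection. arXiv:1807.05477.

Ao, R., J. Jiang, D. Simchi-Levi. 2026. The value of information in resource-constrained pricing. arXiv:2603.24974.

Arlotto, A., I. Gurvich. 2019. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* **9**(3).

Besbes, O., C. Maglaras. 2012. Dynamic pricing with financial milestones: Feedback-form policies. *Management Sci.* **58**(9) 1715–1731.

Besbes, O., A. Zeevi. 2009. Dynamic pricing without knowing the demand function: Risk bounds and near-optimal algorithms. *Oper. Res.* **57**(6) 1407–1420.

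Derman, C., G. J. Lieberman, S. M. Ross. 1972. A sequential stochastic assignment problem. *Management Sci.* **18**(7).

Ekbatani, F. 2026. Dynamic run-out pricing for perishable goods. arXiv:2610.17416.

Ferrari, P. L., H. Spohn. 2005. Constrained Brownian motion: Fluctuations away from circular and parabolic barriers. *Ann. Probab.* **33**(4).

Gallego, G., G. van Ryzin. 1994. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Sci.* **40**(8) 999–1020.

Jasin, S. 2014. Reoptimization and self-adjusting price control for network revenue management. *Oper. Res.* **62**(5).

Kolmogorov, A. N., V. M. Tikhomirov. 1959. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14**(2).

Takács, L. 1967. *Combinatorial Methods in the Theory of Stochastic Processes.* Wiley, New York.

Todorov, E. 2009. Efficient computation of optimal actions. *Proc. Natl. Acad. Sci.* **106**(28).

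Vera, A., S. Banerjee, I. Gurvich. 2021. Online allocation and pricing: Constant regret via Bellman inequalities. *Oper. Res.* **69**(3).

Wang, Y., H. Wang. 2022. Constant regret resolving heuristics for price-based revenue management. *Oper. Res.* **70**(6).

Wang, Z., S. Deng, Y. Ye. 2014. Close the gaps: A learning-while-doing algorithm for single-product revenue management problems. *Oper. Res.* **62**(2).

Yang, Y., A. Barron. 1999. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**(5).
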